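# Limits to the Efficient Choice of a Two-block Gibbs Sampler for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a three-dimensional Gaussian target, the fastest two-block Gibbs sampler can be read off from the partial correlations. We study how closely a polynomial time rule can approach the fastest two-block sampler in dimension $m$, with no restriction on block sizes. It is NP-hard to distinguish targets having a two-block sampler with rate close to 0 from targets on which all two-block samplers have rate close to 1. If satisfiability has no subexponential algorithm, no rule can guarantee the optimal relaxation time raised to a power $o\{\log m/(\log\log m)^5\}$, even with an extra factor that is exponential in a power of $m$. With such a factor, the power $\log_2 m$ is attained by lattice reduction. When all partial correlations are non-negative, a minimum cut comes within a factor $m/2$ of the optimum.

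*Keywords*: BLOCKING; CANONICAL CORRELATION; COMPUTATIONAL COMPLEXITY; GAUSSIAN DISTRIBUTION; GIBBS SAMPLER; RATES OF CONVERGENCE

## 1. INTRODUCTION

The speed of a Gibbs sampler depends on which components are updated together. For a Gaussian target, Roberts and Sahu (1997) gave the exact rate of any blocking under deterministic updating (DUGS) and under random sweeps (RSGS). Their theorem 9 also solves a design problem: in three dimensions, the best two-block sampler groups the pair with the largest absolute partial correlation.

In dimension $m$ there are $2^{m-1}-1$ two-block samplers, and exhaustive comparison is no longer feasible. We ask how much of that theorem can be retained, and consider the following questions:

(a) whether a rapidly converging two-block sampler can be found efficiently when one exists;

(b) how much must be lost, in the worst case, by any efficient choice of blocks;

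(c) whether the signs of the correlations affect the answer.

The dispersion matrix is assumed to be known exactly. We compare rates per iteration and ignore the cost of drawing from a block.

### 1.1. *Measuring the Quality of a Blocking Rule*

A sampler with rate $\rho$ has *relaxation time* $\tau=1/(1-\rho)$. Let $\tau_*$ be the least relaxation time of a two-block DUGS for the given target.

A *blocking rule* is a deterministic algorithm which reads a rational positive definite dispersion matrix of order $m\geqslant2$ and runs in time polynomial in the length of its input. It returns a partition into at least two blocks, together with either RSGS or an order for DUGS. The rule has *exponent* $a(m)\geqslant0$ if, for some constant $k$ and all targets, the sampler returned satisfies

$$\tau\leqslant 2^{m^k}\,\tau_*^{\,a(m)}. \tag{1}$$

The first factor is deliberately generous, so that $a(m)$ measures only the dependence on $\tau_*$.

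Our lower bounds assume either that $\mathrm P\neq\mathrm{NP}$ or the following consequence of the exponential time hypothesis (Impagliazzo and Paturi, 2001).

*Hypothesis H.* For some $\delta_0>0$, satisfiability of 3-CNF formulae of length $n$ cannot be decided deterministically in time $O(2^{n^{\delta_0}})$.

Our main conclusion is that, under hypothesis H, the best exponent is $\log m$ up to a power of $\log\log m$.

### 1.2. *Choosing Blocks: Earlier Work*

Turek *et al.* (2017) chose blocks by clustering estimated correlations and assessed the results empirically. Thoppe *et al.* (2014) proposed heuristics for the corresponding problem in block co-ordinate descent. Mak and Hobert (2026) showed that, for a general target, one blocking may have a spectral gap while another does not.

For two blocks, a guarantee follows from Queyranne (1998), whose algorithm minimizes any symmetric submodular function. It applies to the mutual information $I$ between the blocks. For Gaussian targets $\tau\leqslant\exp(2I)\leqslant\tau^{m/2}$, so the resulting sampler has $\tau\leqslant\tau_*^{m/2}$.

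The closest lower bound known to us comes from numerical linear algebra. If a matrix has distinct real eigenvalues and eigenvector matrix $V$, the squared norms of its non-trivial spectral projectors are the two-block relaxation times for the dispersion matrix $V'V$. Gu (1995) proved that it is NP-hard to find the best conditioned block diagonalization of a matrix, even to within a factor polynomial in the dimension. That statement leaves room for a guarantee such as $\tau\leqslant\tau_*^{10}$. We exclude every constant exponent unless $\mathrm P=\mathrm{NP}$, and we reduce the attainable exponent in inequality (1) from $m/2$ to $\log_2m$.

The construction borrows several ideas from complexity theory. Encoding an assignment by the sets which contain it is the long code of Bellare *et al.* (1998). Collecting queries on a curve of low degree comes from Arora *et al.* (1998). Weighted lists and lists of local assignments were used to amplify gaps by Dinur *et al.* (2003) and Barto and Kozik (2022).

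We add three ingredients: a link between Gibbs rates and the degree of a Boolean function, an argument which doubles that degree, and an argument which excludes good splits confined to a small part of the model. The last is needed because block sizes are unrestricted.

### 1.3. *Plan of the Paper*

Section 2 recalls the exact rates and states the lower and upper bounds. Section 3 constructs the difficult targets. Section 4 discusses what remains open. Proofs are collected in Appendix A.

## 2. RATES OF CONVERGENCE AND THE CHOICE OF BLOCKS

### 2.1. *Exact Rates*

Let $\boldsymbol\theta$ be Gaussian with dispersion $\Sigma$, and put $Q=\Sigma^{-1}$. For a partition into $s$ blocks, listed in their updating order, let $D$ be the block diagonal part of $Q$. Let $M$ be the block lower triangular part, including $D$, and let $\Gamma$ be the largest eigenvalue of $\Sigma D$. Theorems 1 and 2 of Roberts and Sahu (1997) give

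$$\rho_{\rm DUGS}=\rho(I-M^{-1}Q),\qquad \rho_{\rm RSGS}=\{1-1/(s\Gamma)\}^s, \tag{2}$$

where $\rho(\cdot)$ is the spectral radius.

A *split* is a non-empty proper subset $S$ of the components. The DUGS with blocks $S$ and $S^{\rm c}$ has rate $c(S)^2$, where $c(S)$ is the largest canonical correlation between the blocks; see also Liu *et al.* (1994). Its relaxation time is

$$\tau(S)=\frac1{1-c(S)^2}=\max_{\mathbf u\neq0}\frac{\operatorname{var}(\sum_{i\in S}u_i\theta_i)}{\operatorname{var}(\sum_iu_i\theta_i)}. \tag{3}$$

The second equality follows by minimizing the denominator over the $u_i$ with $i\notin S$. Thus $\tau_*=\min_S\tau(S)$.

Invertible linear transformations within a block leave $\tau(S)$ unchanged, and passing to a subvector cannot increase it. By equation (3), comparing $\tau(S)$ with a rational number is a test of positive definiteness, which takes polynomial time.

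*Lemma 1.* If $S$ is one block of a partition with $s\geqslant2$, then $\tau_{\rm RSGS}\geqslant\tau(S)$ and, for every updating order, $\tau_{\rm DUGS}\geqslant\tau(S)/(2m)$.

It therefore suffices to construct targets on which every split is bad.

### 2.2. *Lower Bounds*

*Theorem 1.* Fix a rational $r\in(0,1)$ and $0<\epsilon<1-r^2$. It is NP-hard to distinguish between the following two kinds of Gaussian target:

(a) some DUGS with two blocks of equal size has rate $r^2$;

(b) every two-block DUGS, and every RSGS with at least two blocks, has rate at least $1-\epsilon$.

For example, unless $\mathrm P=\mathrm{NP}$, no rule can promise a two-block rate below $0.99$ whenever a rate of $0.01$ is available. The next theorem quantifies the loss.

*Theorem 2.* Suppose either that $a(m)$ is bounded and $\mathrm P\ne\mathrm{NP}$, or that

$$a(m)=o\{\log m/(\log\log m)^5\}$$

and hypothesis H holds. Then each of the following is impossible for a blocking rule:

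(a) to have exponent $a(m)$;

(b) to achieve $\tau\leqslant m^{a(m)}$ on all targets with $\tau_*\leqslant m$;

(c) to return a two-block DUGS with $\tau\leqslant2^{a(m)}$ on all targets with $\tau_*\leqslant6$.

Parts (b) and (c) show that the difficulty is already present when the best sampler is fast. In parts (a) and (b) the rule may use any number of blocks, of any sizes and in any order.

### 2.3. *A Rule with Logarithmic Exponent*

*Theorem 3.* There is a blocking rule which, for every Gaussian target, returns a split $S$ with

$$\tau(S)\leqslant(16^{m^2}\tau_*)^{\log_2m}.$$

Hence theorem 2(a) is sharp apart from the power of $\log\log m$. The factor depending on $m$ is very large, so theorem 3 locates the exponent but is not a practical recommendation.

The rule treats the indicator of a good split as a short vector in a lattice. Lattice reduction finds moderately short integer vectors which generate all such indicators. If these vectors agree modulo 2 at two components, no good split separates those components, and they can be merged. When no merger remains, every union of the resulting groups has an indicator which is a polynomial of degree at most $\log_2m$ in the short vectors.

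### 2.4. *Non-negative Partial Correlations*

The class for which Roberts and Sahu (1997) proved that blocking helps is also favourable here.

*Theorem 4.* Suppose that $q_{ij}\leqslant0$ for all $i\ne j$. Let $S$ be a minimum cut of the graph with the non-negative edge weights $-q_{ij}\sigma_{ij}$. Then

$$\tau(S)-1\leqslant\lfloor m/2\rfloor(\tau_*-1).$$

Minimum cuts can be found in polynomial time, so exponent 1 is attainable on this class. Non-negative *ordinary* correlations do not suffice, since all the targets used for theorems 1 and 2 have $\Sigma\geqslant0$ elementwise.

## 3. CONSTRUCTION OF THE EXAMPLES

### 3.1. *A Gaussian Field on the Cube*

Fix $r\in(0,1)$. Index a centred Gaussian vector by the subsets $U$ of a set with $d\geqslant1$ elements, and put

$$\operatorname{cov}(\eta_U,\eta_{U'})=r^{|U\triangle U'|}. \tag{4}$$

This matrix is the $d$th Kronecker power of the $2\times2$ correlation matrix with off-diagonal element $r$. If we split the components according to whether $U$ contains one specified element, all the canonical correlations equal $r$.

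Splits whose indicator has full polynomial degree behave differently. Put

$$\kappa=\frac{1+r}{4(1-r)},\qquad \beta(d)=\max\Big\{\kappa^d,\ 1+\frac{r^2\sqrt d}{1-r^2}\Big\},$$

and note that $\beta$ is non-decreasing.

*Lemma 2.* Let $F$ be the indicator of a split $S$ of the field (4). If $\sum_U(-1)^{d-|U|}F(U)\neq0$, then $\tau(S)\geqslant\beta(d)$.

We shall join many such fields, according to a logical formula. A satisfying assignment will split each field by at most one element. If the formula is far from satisfiable, every split will either cut a strong link or have high degree on some field.

### 3.2. *Questions, Cells and Frames*

We use the PCP theorem in the following form (Arora and Safra, 1998; Arora *et al.*, 1998). There is a constant $\gamma>0$ and a polynomial time transformation of 3-CNF formulae which maps satisfiable formulae to satisfiable formulae, and all others to *$\gamma$-unsatisfiable* formulae. The latter means that every assignment violates at least a proportion $\gamma$ of the clauses.

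Fix an integer $h$ with $(1+\gamma)^h\geqslant144$. Let $\phi$ be a 3-CNF formula with $n$ variables and, after adding unused variables, at most $n$ clauses. Its assignments form the vector space $\mathbb F_2^n$.

For an integer $L\geqslant1$, a *scheme of order $L$* consists of an integer $e$, a set of linear forms on $\mathbb F_2^n$ called *questions*, and a collection of linear spaces of forms called *views*. Every variable is a question, and every view is spanned by questions. We require two properties.

(V1) Any $t=e+(3h+1)\lceil\log_2 2L\rceil$ or fewer questions lie in a common view.

(V2) Let $W$ be a view and $J\leqslant4L^4$. If the forms in $W$ distinguish an assignment $x_0$ from each of $x_1,\dots,x_J$, then some set of at most $e$ questions in $W$ does so.

A *cell* is a non-empty set of assignments obtained by prescribing the answers to some questions lying in a common view. The whole space is a cell. A cell is *dead* if some one clause is violated by all its assignments.

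A family of non-empty sets of assignments is *separable* if it has at most one member, or if some question is constant on each member and divides the family into two non-empty separable subfamilies. The members of such a family are disjoint.

A *frame* is a separable family of between 1 and $2L$ cells. A *region* is the union of a subfamily of a frame, the empty set being included.

*Lemma 3.*

(a) For fixed $L$, there is a scheme of order $L$ whose frames can be listed in time polynomial in $n$.

(b) For fixed $\delta>0$, $L=\lceil n^\delta\rceil$ and large $n$, there is a scheme of order $L$ whose frames can be listed in time $\exp\{O(L\log^5L)\}$.

A function $F$ from regions to $\{0,1\}$ *ignores dead cells* if its value at the union of a frame is unchanged when a dead cell is removed from that frame. For a frame $\mathcal U$, or for $\mathcal U=\emptyset$, write

$$\hat F(\mathcal U)=\sum_{\mathcal Z\subseteq\mathcal U}(-1)^{|\mathcal U|-|\mathcal Z|}\,F\Big(\bigcup\mathcal Z\Big).$$

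The main step in the lower bounds is the following.

*Theorem 5.* Suppose that $\phi$ is $\gamma$-unsatisfiable, and take any scheme of order $L$. If $F$ is non-constant and ignores dead cells, then $\hat F(\mathcal U)\ne0$ for some frame $\mathcal U$ with more than $L$ cells.

### 3.3. *The Target Distribution*

For each frame $\mathcal A$, take an independent field (4) indexed by the subsets of $\mathcal A$. The index $(\mathcal A,\mathcal U)$ has region $\bigcup\mathcal U$. Link any two indices with the same region. Also link $(\mathcal A,\mathcal U)$ to $(\mathcal A,\mathcal U\cup\{C\})$ whenever $C\in\mathcal A$ is dead.

Take two independent copies of this system. Link an index of the first copy with empty region to an index of the second with region $\mathbb F_2^n$. The second copy serves only to make the good split balanced.

Call the complete vector $\boldsymbol\eta$, and call the connected components of the links *classes*. Choose one index in each class, and let $i^*$ be the chosen index in the class of $i$. For an integer $R\geqslant1+2\sqrt{\beta(L)}$, define

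$$\theta_i=\eta_i+R\,\eta_{i^*}. \tag{5}$$

This transformation is invertible within each class. The dispersion matrix of $\boldsymbol\theta$ is therefore positive definite, and its elements are non-negative. Its order $m$ does not depend on $r$ or $R$.

*Theorem 6.*

(a) If $\phi$ is satisfiable, the target (5) has a split with $|S|=m/2$ and $c(S)=r$.

(b) If $\phi$ is $\gamma$-unsatisfiable, every split of the target (5) has $\tau(S)\geqslant\beta(L)$.

## 4. DISCUSSION

Evaluating a blocking of a Gaussian target is easy, but choosing even two good blocks is computationally hard. These are worst case statements about specially constructed targets, and they do not conflict with the success of clustering methods on particular models. They show that a guarantee polynomial in $m$ and $\tau_*$ needs some assumption on the target, such as that of theorem 4, unless $\mathrm P=\mathrm{NP}$.

Two gaps remain. We have not determined whether the power of $\log\log m$ in theorem 2 can be removed. Nor have we shown that exponent $O(\log m)$ is attainable with $16^{m^2}$ in theorem 3 replaced by a polynomial in $m$. Our claim of near sharpness therefore concerns part (a) of theorem 2 only.

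## APPENDIX A

*Proof of lemma 1.* Let $P$ be the diagonal matrix whose diagonal is the indicator of $S$. By equation (3), $\tau(S)$ is the squared spectral norm of $\Sigma^{1/2}P\Sigma^{-1/2}$, and hence of its transpose $Q^{1/2}PQ^{-1/2}$. Since $D-PQP$ is non-negative definite,

$$\tau(S)=\max_{\mathbf y\ne0}\frac{\mathbf y'PQP\mathbf y}{\mathbf y'Q\mathbf y}\leqslant\Gamma.$$

Bernoulli's inequality in equation (2) gives $\rho_{\rm RSGS}\geqslant1-1/\Gamma$.

For DUGS put $B=I-M^{-1}Q$. Every eigenvalue of $(I-B)^{-1}=\Sigma M$ has modulus at most $\tau_{\rm DUGS}$. As $M+M'=Q+D$,

$$m\,\tau_{\rm DUGS}\geqslant\operatorname{tr}(\Sigma M)=\tfrac12\{m+\operatorname{tr}(\Sigma D)\}\geqslant\Gamma/2. \qquad\square$$

### A.1. *Boolean Functions*

A function $f:\{0,1\}^N\to\{0,1\}$ has a unique representation as a real multilinear polynomial, and its coefficients are integers. By a *monomial of $f$* we mean a set of variables whose product has a non-zero coefficient. We use two published results for such a function of degree $d$.

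(F1) At some input, there are at least $\sqrt d$ variables each of which changes the value of $f$ when changed alone (Huang, 2019).

(F2) There is a decision tree for $f$ which reads at most $2d^4$ variables on any input (Nisan and Smolensky; see Buhrman and de Wolf (2002)).

The next lemma follows from the familiar granularity of Fourier coefficients; see O'Donnell (2014).

*Lemma 4.* If $f$ has degree $d$, the sum of $2^{|U|}$ over its monomials $U$ is at most $12^d$.

*Proof.* Substitute $y_i=(1-z_i)/2$, with $z_i=\pm1$. The resulting polynomial has degree $d$, and its coefficients are multiples of $2^{-d}$. Their squares sum to at most 1 by Parseval's identity, so at most $4^d$ of them are non-zero. Every monomial in $y$ is contained in a monomial $Z$ in $z$, and $\sum_{U\subseteq Z}2^{|U|}\leqslant3^d$. $\square$

*Proof of lemma 2.* The vector $u_U=(-1)^{d-|U|}$ is an eigenvector of the matrix (4) with eigenvalue $(1-r)^d$. For this vector, the denominator in equation (3) is $2^d(1-r)^d$.

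The vector $(F(U)u_U)$ has a non-zero integer sum. Its projection on the constant vectors therefore has squared length at least $2^{-d}$. Constant vectors have eigenvalue $(1+r)^d$, so the numerator is at least $2^{-d}(1+r)^d$. Thus $\tau(S)\geqslant\kappa^d$.

Next, $F$ has degree $d$. By (F1), some $U$ has $k\geqslant\sqrt d$ neighbours on the other side of the split. These have correlation $r$ with $\eta_U$ and $r^2$ with one another. The squared correlation between $\eta_U$ and their sum is $kr^2/\{1+(k-1)r^2\}$. Hence $\tau(S)\geqslant1+kr^2/(1-r^2)$. $\square$

### A.2. *Separable Families and Schemes*

*Lemma 5.* Let $\mathcal A$ be a separable family with $d\geqslant1$ members.

(a) Every subfamily is separable.

(b) Replacing a member by a separable family of its subsets preserves separability.

(c) There is a member $C$, and a set of at most $\log_2d$ questions constant on $C$, with the following property. If $\bar C$ is the set of all assignments which answer these questions as $C$ does, then replacing $C$ by $\bar C$ preserves separability.

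*Proof.* Parts (a) and (b) follow by induction on $d$. We use the same first question, omitting it if it no longer divides the family.

For (c), take no questions when $d=1$. Otherwise, apply the inductive hypothesis to the smaller subfamily made by the first question, which has at most $d/2$ members. Add the first question to the set obtained. This can only shrink the replacement set, so that subfamily stays separable by (b). The first question still divides it from the other subfamily. $\square$

*Proof of lemma 3.* For (a), take the variables as questions, put $e=4L^4$, and take as views the spans of at most $t$ variables. Property (V1) is immediate. For (V2), use one variable for each $x_j$.

For (b), put $v=\lceil\log_2n\rceil$ and $e=5\lceil\log_22L\rceil$, and let $\mathbb K$ be the field with $2^e$ elements. Then $e$, $v$ and $t$ are all $O(\log L)$, and $2^e\geqslant4L^4vt$ for large $n$.

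Label the variables by distinct points of $\{0,1\}^v$. For an assignment $x$, let $\tilde x$ be the multilinear polynomial on $\mathbb K^v$ which takes the assigned values at these points and vanishes on the rest of $\{0,1\}^v$. Fix a basis of $\mathbb K$ over $\mathbb F_2$ containing 1. For each $z\in\mathbb K^v$, the $e$ co-ordinates of $\tilde x(z)$ are linear forms in $x$. These are the questions, and they include the variables.

For each polynomial curve $\psi:\mathbb K\to\mathbb K^v$ of degree less than $t$, the questions at the points of $\psi$ span a view. Property (V1) follows by interpolating a curve through $t$ points. The polynomial $\tilde x\circ\psi$ has degree less than $vt$, so each view has dimension at most $evt$.

If the view distinguishes $x_0$ from $x_j$, then $\tilde x_0\circ\psi$ and $\tilde x_j\circ\psi$ agree at fewer than $vt$ arguments. Since $2^e\geqslant4L^4vt$, there is an argument at which they differ for all $j$ simultaneously. The $e$ questions at the corresponding point establish (V2).

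Suppose that a scheme has $N_0$ questions and views of dimension at most $w$. It then has $N\leqslant(2N_0+1)^w$ cells. In (a), $N$ and the number of views are polynomial in $n$. In (b), $N_0\leqslant e2^{ev}$ and there are at most $2^{evt}$ views, and $\log N=O(\log^5L)$. The cells can be listed by enumeration and linear algebra.

There are at most $(N+1)^{2L}$ candidates for frames. By lemma 5(a), separability can be tested by repeatedly choosing any question which is constant on each member and divides the family. This gives the stated running times. $\square$

### A.3. *Proof of Theorem 5*

Throughout this section $\phi$ is $\gamma$-unsatisfiable, and $F$ is non-constant and ignores dead cells. We assume, for a contradiction, that

$$\hat F(\mathcal U)=0\quad\text{for every frame with }|\mathcal U|>L. \tag{6}$$

For a separable family $\mathcal A$ of cells, *of any size*, define

$$g_{\mathcal A}(y)=\sum_{\mathcal U\subseteq\mathcal A,\ |\mathcal U|\leqslant L}\hat F(\mathcal U)\prod_{C\in\mathcal U}y_C,\qquad y\in\{0,1\}^{\mathcal A}.$$

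A *refinement* of $\mathcal A$ is obtained by repeatedly dividing a member into two cells by means of a question. It is separable by lemma 5(b).

*Lemma 6.*

(a) At the indicator of $\mathcal U\subseteq\mathcal A$ with $|\mathcal U|\leqslant2L$, the value of $g_{\mathcal A}$ is $F(\bigcup\mathcal U)$.

(b) All values of $g_{\mathcal A}$ are 0 or 1, and none of its monomials contains a dead cell.

(c) Deleting a cell from $\mathcal A$ amounts to setting its variable to 0. If $\mathcal A'$ refines $\mathcal A$, then $g_{\mathcal A}$ is obtained from $g_{\mathcal A'}$ by giving all the pieces of each $C\in\mathcal A$ the common value $y_C$.

*Proof.* Part (a) is Möbius inversion, together with assumption (6).

The multilinear form of $g_{\mathcal A}^2-g_{\mathcal A}$ has degree at most $2L$. By (a), it vanishes at all inputs with at most $2L$ ones. Möbius inversion shows that all its coefficients vanish. If $\mathcal U$ contains a dead cell, the terms of $\hat F(\mathcal U)$ cancel in pairs. This proves (b).

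The first claim in (c) follows from the definition. For the second, it suffices to divide one cell. The two functions to be compared have degree at most $L$. Since $L+1\leqslant2L$, part (a) shows that they agree at all inputs with at most $L$ ones. They are therefore equal. $\square$

The cells on which $F$ is known to vary might already exhaust a view, leaving no room for further questions. The next lemma finds a cell which affects the value and has a short description.

*Lemma 7.* There is a separable family of cells $\mathcal C\cup\{C_0\}$, in which $C_0\notin\mathcal C$ is defined by at most $e+\log_22L$ questions, such that $g_{\mathcal C\cup\{C_0\}}$ depends on $y_{C_0}$.

*Proof.* Choose a frame with as few cells as possible whose union has an $F$-value different from $F(\emptyset)$. Apply lemma 5(c) to obtain a member $C$ and a set $\bar C$ defined by at most $\log_22L$ questions. Let $\mathcal D$ consist of the other members. By minimality,

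$$F\Big(\bigcup\mathcal D\Big)\neq F\Big(C\cup\bigcup\mathcal D\Big). \tag{7}$$

Let $W$ be a view containing the questions which define $C$. Any linear form constant on $C$ is in the span of those questions. Thus the questions defining $\bar C$ also lie in $W$.

Call the non-empty joint level sets of $W$ its *atoms*, and let $\mathcal E$ be the family of atoms in $\bar C$. Both $C$ and $\bar C$ can be refined into atoms by questions in $W$. In particular, $\mathcal D\cup\mathcal E$ is separable.

Set the variables of $\mathcal D$ to 1 in $g_{\mathcal D\cup\mathcal E}$, and call the resulting function of the atoms $g$. By lemma 6, the two sides of expression (7) are the values of $g$ at 0 and at the indicator of the atoms in $C$. So $g$ is not constant. Choose inputs $y$ and $y'$ which differ at a single atom $E$ and have $g(y)\ne g(y')$.

The decision tree in (F2) reads at most $4L^4$ atoms in total on these two inputs. By (V2), at most $e$ questions in $W$ distinguish $E$ from all the other atoms read. Let $C_0$ be the part of $\bar C$ which answers these questions as $E$ does. It is a union of atoms, and $E$ is the only one of them which is read. Keep the values of $y$ outside $C_0$, and set all the atoms in $C_0$ first to 0 and then to 1. This produces the two different values of $g$.

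Finally, let $\mathcal C$ consist of $\mathcal D$ and the atoms in $\bar C\setminus C_0$. The family $\mathcal C\cup\{C_0\}$ refines $\mathcal D\cup\{\bar C\}$: ask the new questions in turn on the part containing $E$, and then divide the other parts into atoms. It is in turn refined by $\mathcal D\cup\mathcal E$. Lemma 6(c) completes the proof. $\square$

Fix values of the variables in $\mathcal C$ at which $y_{C_0}$ matters. For a separable family $\mathcal B$ of cells inside $C_0$, let $f_{\mathcal B}$ be $g_{\mathcal C\cup\mathcal B}$ with these values inserted. These functions have degree at most $L$ and inherit parts (b) and (c) of lemma 6.

Call $\mathcal B$ *full* if the whole of $\mathcal B$ is a monomial of $f_{\mathcal B}$. The family $\{C_0\}$ is full.

*Lemma 8.* Suppose that there is a full family of $d\geqslant1$ cells, each defined by at most $p\leqslant t-3h$ questions. Then there is a full family of at least $2d$ cells, each defined by at most $p+3h$ questions.

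*Proof.* Let the family be $\mathcal B_0=\{C_1,\dots,C_d\}$. We divide its members in turn, each according to the values of at most $3h$ variables of $\phi$. All non-empty pieces are cells by (V1). Let $\mathcal B_i$ be the family after $C_1,\dots,C_i$ have been divided.

Let $w_i$ be the sum of $2^{|\mathcal U|}$ over those sets $\mathcal U$ of pieces of $C_1,\dots,C_i$ for which $\mathcal U\cup\{C_{i+1},\dots,C_d\}$ is a monomial of $f_{\mathcal B_i}$. Thus $w_0=1$. We show that $C_i$ can be divided so that $w_i\geqslant144\,w_{i-1}$.

Fix a set $\mathcal U$ counted in $w_{i-1}$. For a set $V$ of at most $3h$ variables, divide $C_i$ according to $V$, and consider the monomials of the resulting function which have the form

$$\mathcal U\cup\mathcal Z\cup\{C_{i+1},\dots,C_d\}, \tag{8}$$

where $\mathcal Z$ is a non-empty set of pieces of $C_i$. Let $\mathcal R_{\mathcal U}(V)$ be the set of pieces appearing in some such $\mathcal Z$. It contains no dead cell, and $\mathcal R_{\mathcal U}(\emptyset)=\{C_i\}$. Moreover,

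$$V\subseteq V'\ \Longrightarrow\ \text{each member of }\mathcal R_{\mathcal U}(V)\text{ contains a member of }\mathcal R_{\mathcal U}(V'). \tag{9}$$

Indeed, by lemma 6(c), the coefficient of the monomial (8) is the sum of the coefficients for the finer sets $\mathcal Z'$ whose parents are exactly the members of $\mathcal Z$. At least one term of this sum is non-zero.

Now let $|V|\leqslant3h-3$ and $C\in\mathcal R_{\mathcal U}(V)$. For each variable $j$, use property (9) to choose a member of $\mathcal R_{\mathcal U}(V\cup\{j\})$ inside $C$. Let $x_j$ be the value of variable $j$ on that member. This defines an assignment $x$.

Take a clause violated by $x$, with variable set $K$. Suppose that $C$ contains only one member of $\mathcal R_{\mathcal U}(V\cup K)$. By property (9), this member lies in the piece chosen for every $j\in K$. It therefore agrees with $x$ on $K$ and is dead, which is impossible.

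Hence $C$ contains at least two members of $\mathcal R_{\mathcal U}(V\cup K)$ for at least a proportion $\gamma$ of the clauses, and at least one member for every clause. For a uniformly chosen clause,

$$E\,|\mathcal R_{\mathcal U}(V\cup K)|\geqslant(1+\gamma)\,|\mathcal R_{\mathcal U}(V)|.$$

Let $V$ now consist of the variables of $h$ independent uniformly chosen clauses. Then $E\,|\mathcal R_{\mathcal U}(V)|\geqslant144$ for every $\mathcal U$. Since $2^{|\mathcal Z|}\geqslant|\mathcal Z|$, dividing $C_i$ by $V$ gives

$$w_i\geqslant\sum_{\mathcal U}2^{|\mathcal U|}\,|\mathcal R_{\mathcal U}(V)|.$$

The expectation is at least $144\,w_{i-1}$, so some choice of $V$ attains this bound.

We conclude that $w_d\geqslant12^{2d}$. By lemma 4, $f_{\mathcal B_d}$ has a monomial with at least $2d$ cells. Deleting the other cells leaves the required full family. $\square$

Start from $\{C_0\}$ and apply lemma 8 a total of $\lceil\log_22L\rceil$ times, as the definition of $t$ permits. We obtain a full family of at least $2L$ cells. But every $f_{\mathcal B}$ has degree at most $L$. Assumption (6) is therefore false, and theorem 5 is proved. $\square$

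### A.4. *The Lower Bounds*

*Proof of theorem 6.* (a) Let $x$ satisfy $\phi$. Let $S$ consist of the indices in the first copy whose region contains $x$, and those in the second copy whose region does not. Then $|S|=m/2$. No dead cell contains $x$, so $S$ respects all the links and is a union of classes. We may therefore compute $c(S)$ from $\boldsymbol\eta$.

The fields making up $\boldsymbol\eta$ are independent. If no cell of a frame contains $x$, its field lies on one side of the split. Otherwise exactly one cell contains $x$, and the field is split by that element, with canonical correlations $r$. The latter case occurs for the frame $\{\mathbb F_2^n\}$. Hence $c(S)=r$.

(b) First suppose that $i\in S$ and $j\notin S$ belong to the same class. Then $\operatorname{var}(\theta_i)\geqslant(R-1)^2$, whereas $\operatorname{var}(\theta_i-\theta_j)=\operatorname{var}(\eta_i-\eta_j)\leqslant4$. Equation (3) gives $\tau(S)\geqslant\beta(L)$.

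Otherwise $S$ is a union of classes, and we may again work with $\boldsymbol\eta$. One class meets both copies, so the indicator of $S$ is non-constant on at least one copy. There it defines a function of regions which ignores dead cells. Theorem 5 supplies a frame of size $d>L$ to whose field lemma 2 applies. Thus $\tau(S)\geqslant\beta(d)\geqslant\beta(L)$. $\square$

Given the list of frames, the links can be found in time polynomial in $m$ and $n$. Deadness is checked by linear algebra. Two regions are disjoint unions of affine subspaces, so their sizes and the size of their intersection can be computed in the same way, and these decide whether the regions are equal. For rational $r$, and $R$ of the order of its lower bound, $\Sigma$ can thus be written down in time polynomial in $m$, $n$, $L$ and the length of $r$. Also, $m$ is at most $2\cdot4^L$ times the number of frames.

*Proof of theorem 1.* Choose a fixed $L$ with $\beta(L)\geqslant1/\epsilon$, and use the scheme of lemma 3(a). The construction takes polynomial time. The result follows from the PCP theorem, theorem 6 and lemma 1. $\square$

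*Proof of theorem 2.* We may take $n$ large. Each variable defines two cells, so $m\geqslant n\geqslant16$.

If $a$ is bounded, use lemma 3(a) with a sufficiently large fixed $L$. In the other case use lemma 3(b). There $\log m=O(L\log^5L)$, so $a(m)=o(L)$. In both cases we may assume that

$$a(m)+2<L/2.$$

Apply the supposed rule to the target (5), and let $S$ be any block which it returns. We choose $r$ so that $\tau(S)<\kappa^L$ whenever $\phi$ is satisfiable. In that event $\tau_*\leqslant1/(1-r^2)$, and lemma 1 gives $\tau(S)\leqslant2m\tau$.

(a) We may take $k$ in inequality (1) to be a positive integer. Put $j=m^k+m$ and $r=1-2^{-j}$. Then $\tau_*\leqslant2^j$ and $\kappa\geqslant2^{j/2}$, so

$$\tau(S)\leqslant2m\,2^{m^k}2^{ja(m)}\leqslant2^{j\{a(m)+1\}}<\kappa^L.$$

(b) Put $r=1-1/m$. Then $\tau_*\leqslant m$ and $\kappa\geqslant m/4\geqslant m^{1/2}$, so $\tau(S)\leqslant m^{a(m)+2}<\kappa^L$.

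(c) Put $r=9/10$. Then $\tau_*<6$ and $\kappa=19/4$, so $\tau(S)\leqslant2^{a(m)}<\kappa^L$.

If $\phi$ is $\gamma$-unsatisfiable, theorem 6 gives $\tau(S)\geqslant\kappa^L$. Comparing $\tau(S)$ with $\kappa^L$ therefore distinguishes the two kinds of formula.

For fixed $L$ the whole procedure takes polynomial time, giving $\mathrm P=\mathrm{NP}$. For $L=\lceil n^\delta\rceil$ it takes time $\exp\{O(n^\delta\log^5n)\}$. The PCP transformation increases length only polynomially, so a sufficiently small $\delta$ contradicts hypothesis H. $\square$

### A.5. *The Upper Bounds*

The matrix $Q_{SS}^{-1}$ is the conditional dispersion of the components in $S$ given the rest. If $c_1,c_2,\dots$ are the canonical correlations across the split, it follows that

$$\operatorname{tr}(Q_{SS}\Sigma_{SS})=|S|+\sum_l\frac{c_l^2}{1-c_l^2}. \tag{10}$$

The sum has at most $\min(|S|,m-|S|)$ terms, and its largest term is $\tau(S)-1$.

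We also need a standard interpolation lemma.

*Lemma 9.* Every $\mathbb F_2$-valued function on a set of $s$ points in $\mathbb F_2^k$ is the restriction of a polynomial of degree at most $\log_2s$.

*Proof.* Use induction on $s$, the case $s=1$ being clear. Otherwise there is a co-ordinate, or its complement, $z$ which equals 1 on a non-empty subset of at most $s/2$ points. Let $f_0$ interpolate the function $f$ where $z=0$, and let $f_1$ interpolate $f-f_0$ where $z=1$. Then $f_0+zf_1$ has the required values and degree. $\square$

*Proof of theorem 3.* For $\mathbf x\in\mathbb R^m$, with $X=\operatorname{diag}(\mathbf x)$, let $\nu(\mathbf x)$ be the spectral norm of $\Sigma^{1/2}X\Sigma^{-1/2}$. This norm is submultiplicative under elementwise products, and $\nu(\mathbf 1_S)^2=\tau(S)$.

Let $H$ have elements $q_{ij}\sigma_{ij}$. Then $\mathbf x'H\mathbf x$ is the squared Frobenius norm of $\Sigma^{1/2}X\Sigma^{-1/2}$. Together with equation (10), this gives

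$$\nu(\mathbf x)^2\leqslant\mathbf x'H\mathbf x,\qquad \mathbf 1_S'H\mathbf 1_S\leqslant m\,\tau(S). \tag{11}$$

For $T\geqslant1$, define a Euclidean norm by

$$|\mathbf x|_T^2=\mathbf x'\mathbf x+\mathbf x'H\mathbf x/T.$$

Given a lattice with rational Gram matrix, the algorithm of Lenstra *et al.* (1982) finds in polynomial time a basis $\mathbf b_1,\mathbf b_2,\dots$ whose Gram–Schmidt vectors $\mathbf b_i^*$ satisfy

$$|\mathbf b_j|_T^2\leqslant2^{i-1}|\mathbf b_i^*|_T^2\qquad(j\leqslant i).$$

Begin with each component in its own group, and repeat the following steps.

(i) Find such a basis for the lattice of integer vectors which are constant on each group.

(ii) Let $k$ be the last index with $|\mathbf b_k^*|_T^2\leqslant2m$.

(iii) Merge groups on which $\mathbf b_1,\dots,\mathbf b_k$ all agree modulo 2. Stop if no merger occurs.

A lattice vector whose last non-zero basis coefficient has index $i$ has length at least $|\mathbf b_i^*|_T$. Hence $k$ exists, because $|\mathbf 1|_T^2\leqslant2m$. For the same reason, every lattice vector of squared length at most $2m$ is an integer combination of $\mathbf b_1,\dots,\mathbf b_k$. The procedure stops after at most $m$ rounds.

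Suppose that $T\geqslant\tau_*$, and let $S_*$ be an optimal split. By expression (11), $|\mathbf 1_{S_*}|_T^2\leqslant2m$. While $S_*$ is a union of groups, its indicator is therefore an integer combination of $\mathbf b_1,\dots,\mathbf b_k$. Its values on groups which are merged agree modulo 2, and so are equal. Thus $S_*$ remains a union of groups, and at least two groups survive.

The rule tries $T=1,2,4,\dots$ until at least two groups survive, and returns one of them as $S$. Then $T\leqslant2\tau_*$. Since $\tau_*\leqslant q_{11}\sigma_{11}$, the running time is polynomial.

It remains to bound $\tau(S)$. Let $s$ be the final number of groups, and put $Y=m2^m$ and $d=\lfloor\log_2m\rfloor$. For $j\leqslant k$ we have $|\mathbf b_j|_T^2\leqslant Y$. Thus the elements of $\mathbf b_j$ are at most $Y^{1/2}$ in modulus, and $\nu(\mathbf b_j)\leqslant(TY)^{1/2}$.

The groups have distinct parity patterns. By lemma 9, there are $s$ elementwise products, each of at most $d$ of these vectors, whose values on the groups form an integer matrix with odd determinant. Expand $\mathbf 1_S$ in these products over the reals. The determinant has modulus at least 1, so Cramer's rule bounds each coefficient by $s!\,Y^{d(s-1)/2}$. Each product has norm $\nu$ at most $(TY)^{d/2}$. Consequently

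$$\tau(S)=\nu(\mathbf 1_S)^2\leqslant m^{2m}\,Y^{dm}\,(2\tau_*)^d\leqslant(16^{m^2}\tau_*)^{\log_2m},$$

since $2m+m^2+m\log_2m+1\leqslant4m^2$ for $m\geqslant2$. $\square$

*Proof of theorem 4.* A positive definite matrix with non-positive off-diagonal elements has an elementwise non-negative inverse; see Roberts and Sahu (1997), section 2.3. The weights are therefore non-negative. Since $\sum_jq_{ij}\sigma_{ij}=1$, the weight of the cut defined by $S$ is $\operatorname{tr}(Q_{SS}\Sigma_{SS})-|S|$. By equation (10), this lies between $\tau(S)-1$ and $\lfloor m/2\rfloor\{\tau(S)-1\}$. Comparing a minimum cut with an optimal split gives the result. $\square$
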